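\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Error Rates for True Self-Avoiding Walk\\ in Markov-Chain Monte Carlo Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the true self-avoiding walk (TSAW) that Ding and Anantharam attach to an irreducible Markov kernel $P$ on a finite set. They proved that its empirical averages have error $O(\sqrt{\log t}/t)$ almost surely. We find the exact size of this error, and then lower its order without changing the walk.

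At a fixed time no logarithm is needed: the occupation and transition discrepancies have Gaussian tails, uniformly in $t$. Along a trajectory the logarithm is attained, and we identify the almost-sure cluster set of the rescaled discrepancy, hence the exact constant for every observable. A fixed parabolic weighting of the same trajectory has error $o(1/t)$ for every $P$. For almost every $P$, and for every $P$ with algebraic entries, it satisfies
\[
\sum_{s=0}^{t-1}\frac{6(s+1)(t-s)}{t(t+1)(t+2)}\,f(X_s)-\pi(f)
=O\left(\frac{\sqrt{\log\log t}}{t^{3/2}}\right)\qquad\text{almost surely},
\]
together with a central limit theorem at scale $t^{-3/2}$. For aperiodic kernels and nondegenerate observables, no deterministic weights that tend uniformly to zero improve the exponent $3/2$ in root mean square.
\end{abstract}

\section{Introduction}

Consider an irreducible Markov kernel $P$ on a finite set $V$, with stationary distribution $\pi$. Write $E:=\{(i,j):P_{ij}>0\}$ for its edges and $\phi(i,j):=\pi_iP_{ij}$ for its stationary flow. Given $f:E\to\R$, we wish to estimate $\phi(f):=\sum_{e\in E}\phi(e)f(e)$ from the values $f_s:=f(X_s,X_{s+1})$ seen along a walk. When $f(i,j)$ depends only on $i$, this is the usual problem of estimating $\pi(f)$. The plain average has error $S_t/t$, where
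\[
S_t:=\sum_{s=0}^{t-1}\bigl(f_s-\phi(f)\bigr).
\]

Ding and Anantharam \cite{DA} keep $S_t$ small by steering the walk away from overused edges. Put
\[
N_t(i,j):=\sum_{s=0}^{t-1}\mathbf 1\{X_s=i,\ X_{s+1}=j\},\qquad
L_t(i):=\sum_jN_t(i,j),\qquad
\epsilon_t(i,j):=N_t(i,j)-L_t(i)P_{ij}.
\]
For a parameter $\lambda>0$, their TSAW starts at a vertex $x_0$ and, when it is at $i$ at time $t$, moves to $j$ with conditional probability
\begin{equation}\label{eq:rule}
\frac{P_{ij}e^{-\lambda\epsilon_t(i,j)}}{\sum_kP_{ik}e^{-\lambda\epsilon_t(i,k)}}.
\end{equation}
Their main result \cite[Corollary 4.8]{DA} is that $L_t(i)-t\pi_i$ and $N_t(i,j)-t\pi_iP_{ij}$, and therefore $S_t$, are $O(\sqrt{\log t})$ almost surely.

We keep the rule \eqref{eq:rule} and strengthen this result in two ways. Let $h:V\to\R$ solve the Poisson equation $h(i)-Ph(i)=\sum_jP_{ij}f(i,j)-\phi(f)$, and set
\begin{equation}\label{eq:g}
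g(i,j):=f(i,j)-\phi(f)+h(j)-h(i),\qquad\text{so that}\qquad\sum_jP_{ij}g(i,j)=0.
\end{equation}
We call $f$ \emph{nondegenerate} if $g\ne0$. For degenerate $f$, the sum $S_t$ telescopes and is bounded along every path.

Our first result settles the behavior of the plain average (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:plain}). For every irreducible $P$,
\[
\sup_t\Pbb(|S_t|\ge x)\le Ce^{-cx^2},
\qquad
\limsup_{t\to\infty}\frac{S_t}{\sqrt{\log t}}=\sqrt{\frac2\lambda}\,\sigma(f)\quad\text{almost surely}.
\]
So the error at a fixed time is $O(1/t)$ in every $L^q$, $q<\infty$. The constant $\sigma(f)$ is given by a variational formula and is positive exactly for nondegenerate $f$. For simple random walk on a strongly connected directed graph, $\sigma^2(f)=\sum_eg(e)_+^2$.

The almost-sure rate of \cite{DA} therefore cannot be improved for the plain average. Our second result improves it by weighting the same samples (Theorem~\ref{thm:taper}). Define
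\begin{equation}\label{eq:estimator}
\widehat\phi_t(f):=\sum_{s=0}^{t-1}w_{t,s}f_s,\qquad
w_{t,s}:=\frac{6(s+1)(t-s)}{t(t+1)(t+2)}.
\end{equation}
These weights are positive, sum to one, and do not depend on $P$, $\lambda$ or $f$. The estimator can be updated online from the three sums $\sum f_s$, $\sum sf_s$ and $\sum s^2f_s$. Its error is $o(1/t)$ almost surely for every $P$. Under an arithmetic condition, which holds for almost all kernels and for all rational or algebraic ones,
\[
\bigl\|\widehat\phi_t(f)-\phi(f)\bigr\|_{L^q}=O(t^{-3/2}),
\qquad
\widehat\phi_t(f)-\phi(f)=O\bigl(t^{-3/2}\sqrt{\log\log t}\bigr)\quad\text{almost surely}.
\]
We also prove a central limit theorem and a matching lower bound for general deterministic weights.

The proof has three stages. We first compute the cost for a single row to build up a large discrepancy. We then represent the walk by independent rows and use a last-exit criterion to show that these costs add. Finally, the same criterion shows that the walk forgets its past exponentially fast, apart from a deterministic rotation of a torus. Hence the sequence $(S_t)$ can itself be averaged, which is what the weights \eqref{eq:estimator} do.

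Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:urn}, \ref{sec:walk} and~\ref{sec:taper} carry out the three stages. Two routine proofs are placed in the appendices.

\section{Related Work}\label{sec:related}

Our starting point is the paper of Ding and Anantharam \cite{DA}. The model, its reduction to one urn per row, and the passage from row discrepancies to occupation counts are theirs. Their fixed-time tail bound for the walk \cite[Lemma 4.4]{DA} carries a factor $t+1$, so it does not give tightness. For a vertex observable, their bound on $\limsup|S_t|/\sqrt{\log t}$ is of order $\lambda^{-1/2}\|f\|_\infty|V|^2d_{\max}\|(I-P^\top)^\#\|_{\infty\to\infty}$, where $d_{\max}$ is the largest out-degree and $\#$ denotes the group inverse. Earlier, Doshi, Hu and Eun \cite{DHE} used self-repulsion to reduce the variance at the scale $t^{-1/2}$. For a related self-balancing sampler of a fixed distribution, McNulty and Raban \cite{MR} obtain error $O(1/t)$ in expectation and $O(\log t/t)$ almost surely. Repulsion by directed edges on $\Z$ goes back to T\'oth and Vet\H{o} \cite{TV}.

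A second benchmark is deterministic. Holroyd and Propp \cite{HP} prove $O(1/t)$ error bounds for rotor walks, and treat irrational transition probabilities with low-discrepancy stacks. The weighted TSAW estimator has error of smaller order than $1/t$. Our optimality statement concerns only the walk \eqref{eq:rule}, however. For instance, a finite rotor walk is eventually periodic, and its average over a full period is exact.

Tapering a time average is an old device. It accelerates quasiperiodic averages with Diophantine frequencies \cite{DSSY,CGM}. It also underlies sigma-delta quantization, where G\"unt\"urk and Thao \cite{GT} separate out a pure point part of the error and control it by Diophantine estimates. The new work here is to establish the mixing and smoothness that make this device apply to TSAW.

Several of our tools are classical. The row cost is a quasipotential in the sense of Freidlin and Wentzell \cite{FW}. The last-exit criterion is the combinatorial core of the BEST theorem \cite{BEST}. We also use the weighted-norm proof of Harris' theorem by Hairer and Mattingly \cite{HM}, Gordin's martingale approximation \cite{Gordin}, and the exchange of loops familiar from Diaconis and Freedman \cite{DF}.

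\section{A warm-up: the cost of a discrepancy in one row}\label{sec:urn}

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_q$ is the $L^q$ norm. Positive constants $c,C$ may change from line to line. They may depend on $P$, $\lambda$, the observable and other fixed parameters, but not on time or on a variable initial state.

Fix a probability vector $p\in\R^d$ with smallest entry $p_{\min}>0$, and let $H:=\{z\in\R^d:\sum_jz_j=0\}$. The \emph{urn} is the Markov chain $(Z_m)$ on $H$ which, from $Z_{m-1}=z$, draws the letter $Y_m=j$ with probability
\[
Q_j(z):=\frac{p_je^{-\lambda z_j}}{\sum_kp_ke^{-\lambda z_k}}
\]
and moves to $Z_m=z+\mathbf e_j-p$. With $\underline z:=\min_kz_k\le0$, we have
\begin{equation}\label{eq:Q}
p_{\min}\,e^{-\lambda(z_j-\underline z)}\le Q_j(z)\le p_{\min}^{-1}\,e^{-\lambda(z_j-\underline z)}.
\end{equation}
The function $\kappa(z):=\langle p,z\rangle-\underline z$ is nonnegative, convex, Lipschitz and positively homogeneous. Expanding the square gives
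\begin{equation}\label{eq:telescope}
z_j-\underline z=\tfrac12|z+\mathbf e_j-p|^2-\tfrac12|z|^2+\kappa(z)-\tfrac12|\mathbf e_j-p|^2.
\end{equation}
Call a Lipschitz path $y:[0,T]\to H$ \emph{admissible} if $y(0)=0$ and each $s\mapsto y_j(s)+p_js$ is nondecreasing. Define the cost
\begin{equation}\label{eq:I}
I_p(z):=\frac12|z|^2+\inf\left\{\int_0^T\kappa(y(s))\,ds:\ T\ge0,\ y\text{ admissible},\ y(T)=z\right\}.
\end{equation}

\begin{lemma}[Properties of the cost]\label{lem:cost}
\leavevmode
\begin{enumerate}
\item[\textnormal{(i)}] $I_p$ is convex and continuous, $I_p(rz)=r^2I_p(z)$ for $r\ge0$, and $\frac12|z|^2\le I_p(z)\le C|z|^2$.
\item[\textnormal{(ii)}] $I_p(z+\mathbf e_j-p)\le I_p(z)+z_j-\underline z+C$ for all $z$ and $j$.
\item[\textnormal{(iii)}] If $p$ is uniform, then $I_p(z)=\frac12\sum_j(z_j-\underline z)^2$, and for $a\in H$,
\[
\sup_{z\in H}\bigl(\langle a,z\rangle-I_p(z)\bigr)=\frac12\sum_j(a_j)_+^2.
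\]
\end{enumerate}
\end{lemma}

\begin{proof}
The segment from $0$ to $z$, traversed at constant speed in time $T=-\underline z/p_{\min}$, is admissible and has integral $T\kappa(z)/2$. This gives the upper bound in (i). The substitution $y\mapsto ry(\cdot/r)$ gives homogeneity. A path may wait at $0$ for free, so two admissible paths can be given the same duration. Their convex combinations are then admissible, and convexity of $I_p$ follows from that of $\kappa$. A finite convex function on $H$ is continuous.

For (ii), extend a path ending at $z$ for one unit of time with velocity $\mathbf e_j-p$. This adds at most $\kappa(z)+C$ to the integral. Now use \eqref{eq:telescope}.

For (iii), we have $\kappa(y)=-\underline y$. Let $z_j=\underline z=-b$. An admissible path ending at $z$ satisfies $y_j(T-s)\le-b+s/d$. Hence $T\ge db$ and its integral is at least $db^2/2$, with equality for the segment above. Thus $2I_p(z)=|z|^2+db^2=|v|^2$, where $v:=z+b\mathbf 1$. As $z$ ranges over $H$, the vector $v$ ranges over the nonnegative vectors with a zero coordinate. Since $\langle a,z\rangle=\langle a,v\rangle$, the supremum is attained at $v=a_+$.
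\end{proof}

A small quadratic perturbation turns the cost into a Lyapunov function.

\begin{lemma}[Gaussian drift]\label{lem:drift}
Fix $\theta\in(0,1)$ and put
\[
J(z):=\sum_j\frac{z_j^2}{2p_j},\qquad
U(z):=\exp\bigl\{\lambda\bigl(\theta I_p(z)+(1-\theta)p_{\min}J(z)\bigr)\bigr\}.
\]
There is $B\in[1,\infty)$ such that $\Ebb_zU(Z_m)\le2^{-m}U(z)+2B$ for all $z\in H$ and $m\ge0$.
\end{lemma}

\begin{proof}
Since $\sum_kz_k=0$, we have $J(z+\mathbf e_j-p)-J(z)=z_j/p_j+J(\mathbf e_j-p)$. Since $\underline z\le0$, we also have $p_{\min}z_j/p_j\le(z_j-\underline z)+p_{\min}\underline z$. Together with Lemma~\ref{lem:cost}(ii), this gives
\[
U(z+\mathbf e_j-p)\le C\,U(z)\,e^{\lambda(z_j-\underline z)}\,e^{\lambda(1-\theta)p_{\min}\underline z}.
\]
By \eqref{eq:Q}, $\Ebb_zU(Z_1)\le Ce^{\lambda(1-\theta)p_{\min}\underline z}U(z)$. The prefactor tends to zero as $|z|\to\infty$ in $H$. Hence $\Ebb_zU(Z_1)\le\frac12U(z)+B$ for some $B$, and the claim follows by iteration.
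\end{proof}

Modulo $\Z^d$, the urn performs the rotation $z\mapsto z-p$. It forgets everything else about its initial state, as the next lemma shows. The proof is in Appendix~\ref{apx:coupling}.

\begin{lemma}[Coupling of two urns]\label{lem:urncoupling}
Urns started at $z,z'\in H$ with $z-z'\in\Z^d$ can be coupled so that they agree from a random time $\tau$ on, where
\[
\Pbb(\tau\ge m)\le C\exp\{C(|z|^2+|z'|^2)-cm\}.
\]
\end{lemma}

\section{Sharp Discrepancy Bounds for TSAW}\label{sec:walk}

Let $\cH\subset\R^E$ be the space of arrays whose rows sum to zero. Write $z_i$ for row $i$ of $z\in\cH$ and $P_i$ for row $i$ of $P$, restricted to its support. The total cost is
\[
\cI(z):=\sum_{i\in V}I_{P_i}(z_i).
\]
This section proves that $\cI$ governs the edge discrepancy.

\begin{theorem}[Uniform tails and cluster set]\label{thm:sharp}
For every irreducible $P$ and every $\lambda>0$, the following hold.
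\begin{enumerate}
\item[\textnormal{(i)}] For every $\theta\in(0,1)$, we have $\sup_t\Ebb\exp\{\theta\lambda\cI(\epsilon_t)\}<\infty$.
\item[\textnormal{(ii)}] Almost surely, the sequence $(\epsilon_t/\sqrt{\log t})_{t\ge2}$ is bounded, and its set of limit points is
\[
\mathcal K:=\{z\in\cH:\lambda\cI(z)\le1\}.
\]
\end{enumerate}
\end{theorem}

\subsection{Assembling the walk from independent rows}

For $n\in\R^E$, define its row discrepancy, divergence and total mass by
\[
(An)(i,j):=n(i,j)-P_{ij}\sum_kn(i,k),\qquad
(\partial n)(i):=\sum_jn(i,j)-\sum_jn(j,i),\qquad
\Sigma n:=\sum_en(e).
\]
Then $\partial N_t=\mathbf e_{X_0}-\mathbf e_{X_t}$ and $\Sigma N_t=t$. If $An=0$ and $\partial n=0$, the row sums of $n$ form an invariant vector for $P$. So $\ker A\cap\ker\partial=\R\phi$, and therefore
\begin{equation}\label{eq:linear}
|n-(\Sigma n)\phi|\le C(|An|+|\partial n|),\qquad n\in\R^E.
\end{equation}
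Since $\dim\ker\partial=|E|-|V|+1=\dim\cH+1$, it also follows that $A$ maps $\ker\partial$ onto $\cH$.

The pair $W_t:=(X_t,\epsilon_t)$ is a Markov chain, and $\epsilon_t$ has bounded increments. We may start it from any $(x,z)\in V\times\cH$ by using $\epsilon_t=z+AN_t$ in \eqref{eq:rule}. Unless stated otherwise, it starts from $(x_0,0)$.

To construct the walk, take independent urns $Z^{(i)}$ with $p=P_i$ and $Z^{(i)}_0=z_i$, and send the $m$-th departure from $i$ to the letter $Y^{(i)}_m$. Each finite path then has the probability prescribed by \eqref{eq:rule}, and row $i$ of $\epsilon_t$ equals $Z^{(i)}_{L_t(i)}$. The next lemma describes which initial segments of the urns can be used up simultaneously.

\begin{lemma}[Last-exit criterion]\label{lem:lastexit}
Fix the letters, the starting vertex $x$, a vertex $y$, and integers $\ell_i\ge1$. Let $n(i,j):=\#\{m\le\ell_i:Y^{(i)}_m=j\}$ and $t:=\Sigma n$. Then $(N_t,X_t)=(n,y)$ if and only if $\partial n=\mathbf e_x-\mathbf e_y$ and the edges $(i,Y^{(i)}_{\ell_i})$, $i\ne y$, form a spanning tree directed towards $y$.
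\end{lemma}

\begin{proof}
If $(N_t,X_t)=(n,y)$, the divergence identity holds. Also, the time of the last visit in $[0,t]$ increases strictly along each of the stated edges. So they contain no cycle and form a tree directed towards $y$.

Conversely, run the walk until it first stands at a vertex $v$ whose $\ell_v$ letters have all been used. Let $r\ge0$ be the unused part of $n$. Then $\partial r=\mathbf e_v-\mathbf e_y$. Row $v$ of $r$ vanishes, so $(\partial r)(v)\le0$, which forces $v=y$ and $\partial r=0$. Now let $(i,j)$ be a tree edge such that row $j$ of $r$ vanishes. Since $(\partial r)(j)=0$, we get $r(i,j)=0$. Thus the last letter at $i$ has been used, and row $i$ vanishes too. Induction from the root gives $r=0$.
\end{proof}

Prescribing the last letter of each row is cheap compared with a large discrepancy. This lets us produce chosen discrepancies in all rows at the same moment.

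\begin{lemma}[Reaching a prescribed discrepancy]\label{lem:steer}
Fix $z\in\cH$ and $\delta,R>0$. There is $C$ such that, for each sufficiently large $\rho$, some integer $1\le k\le C\rho$ satisfies
\[
\Pbb_{(x,z^0)}\bigl(|\epsilon_k-\rho z|\le C\bigr)\ge e^{-\lambda\rho^2(\cI(z)+\delta)}
\qquad\text{for all }x\in V,\ |z^0|\le R.
\]
\end{lemma}

\begin{proof}
Choose $u\in\ker\partial$ with $Au=z$. After adding a large multiple of $\phi$, we may assume that $u>0$ and that its row sums $T_i$ are as large as we wish. Since waiting at $0$ is free, we can then choose admissible paths $y^{(i)}$ on $[0,T_i]$, ending at $z_i$, with
\[
\frac12|z|^2+\sum_i\int_0^{T_i}\kappa_i(y^{(i)}(s))\,ds\le\cI(z)+\frac\delta2.
\]
Here $\kappa_i$ is the function $\kappa$ of row $i$. Extend each path as a constant beyond $T_i$. The space $\ker\partial$ has a basis of integer vectors, so it contains an integer vector $n=\rho u+O(1)$. Set $k:=\Sigma n$ and fix a spanning tree directed towards $x$.

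We build a word for row $i$. The functions $b_j(s):=\rho y^{(i)}_j(s/\rho)+P_{ij}s$ on $[0,\rho T_i]$ are nondecreasing, sum to $s$, and end at $\rho u(i,j)$. Write the letter $j$ whenever $b_j$ first reaches a new positive integer, breaking ties arbitrarily. If the $m$-th letter is written at time $s$, the number of $j$'s among the first $m$ letters is within $1$ of $b_j(s)$, and so $m=s+O(1)$. An urn started at $z^0_i$ that draws this word therefore satisfies
\begin{equation}\label{eq:track}
Z^{(i)}_m=\rho y^{(i)}(m/\rho)+O(1).
\end{equation}
With a bounded number of insertions and deletions, we arrange that the letter counts are exactly $n(i,\cdot)$ and that, for $i\ne x$, the last letter follows the tree. These changes preserve \eqref{eq:track}.

The word has length $\rho T_i+O(1)$. Apply the lower bound in \eqref{eq:Q}, sum \eqref{eq:telescope} along the word, and use \eqref{eq:track} to compare $\sum_m\kappa_i(Z^{(i)}_m)$ with an integral. This shows that the urn draws the word with probability at least
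\[
\exp\left\{-\lambda\rho^2\left(\frac12|z_i|^2+\int_0^{T_i}\kappa_i(y^{(i)}(s))\,ds\right)-O(\rho)\right\}.
\]
The urns are independent. If all of them draw their words, Lemma~\ref{lem:lastexit} gives $N_k=n$, and so $\epsilon_k=z^0+An=\rho z+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For (i), take $\theta'\in(\theta,1)$. Let $n$ be a possible value of $N_t$, with row sums $\ell_i$. The event $\{N_t=n\}$ implies that $Z^{(i)}_{\ell_i}=(An)_i$ for every $i$. Independence, Lemma~\ref{lem:drift} and Markov's inequality give
\[
\Pbb(N_t=n)\le Ce^{-\theta'\lambda\cI(An)}.
\]
By \eqref{eq:linear}, $\cI(An)\ge\frac12|An|^2\ge c|n-t\phi|^2-C$. Hence
\[
\Ebb e^{\theta\lambda\cI(\epsilon_t)}\le C\sum_{n\in\Z^E}e^{-c|n-t\phi|^2}\le C.
\]

For (ii), let $\delta>0$ and choose $\theta<1$ with $\theta(1+\delta)>1$. By (i), the probabilities $\Pbb(\lambda\cI(\epsilon_t)>(1+\delta)\log t)$ are summable. Borel--Cantelli and Lemma~\ref{lem:cost}(i) show that the sequence is bounded and that its limit points lie in $\mathcal K$.

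Now fix $z$ and $\delta>0$ with $\beta:=\lambda(\cI(z)+\delta)<1$. Given $\eta>0$, use (i) to choose $R$ with $\sup_s\Pbb(|\epsilon_s|>R)\le\eta$. For large $t$, take $k$ from Lemma~\ref{lem:steer} with $\rho=\sqrt{\log t}$, and place $M:=\lfloor t/k\rfloor$ consecutive blocks of length $k$ in $[t,2t]$. Call a block \emph{eligible} if $|\epsilon|\le R$ at its start, and \emph{successful} if $|\epsilon-\rho z|\le C$ at its end. By Markov's inequality, fewer than $M/2$ blocks are eligible with probability at most $2\eta$. Given the past, each eligible block is successful with probability at least $t^{-\beta}$. So the probability of no success is at most
\[
2\eta+(1-t^{-\beta})^{M/2}=2\eta+o(1).
\]
With probability at least $1-2\eta$ there is therefore a success for infinitely many $t$, and then $z$ is a limit point. Let $\eta\downarrow0$, and apply this to a countable dense subset of $\{\lambda\cI<1\}$. The set of limit points is closed, so it contains $\mathcal K$.
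\end{proof}

\subsection{The exact error of the plain average}

Summing \eqref{eq:g} along the trajectory gives
\begin{equation}\label{eq:S}
S_t=\langle g,\epsilon_t\rangle+h(x_0)-h(X_t).
\end{equation}
Theorem~\ref{thm:sharp} thus transfers to $S_t$. Taking $f$ to be an indicator covers $L_t(i)-t\pi_i$ and $N_t(i,j)-t\pi_iP_{ij}$.

\begin{corollary}[Plain average]\label{cor:plain}
Define $\sigma(f)\ge0$ by $\sigma^2(f):=2\sup_{z\in\cH}(\langle g,z\rangle-\cI(z))$.
\begin{enumerate}
\item[\textnormal{(i)}] For all $t,x\ge0$, we have $\Pbb(|S_t|\ge x)\le Ce^{-cx^2}$.
\item[\textnormal{(ii)}] Almost surely, $\limsup_tS_t/\sqrt{\log t}=\sqrt{2/\lambda}\,\sigma(f)$.
\item[\textnormal{(iii)}] We have $\sigma(f)\le|g|$, and $\sigma(f)>0$ if $f$ is nondegenerate. If every row of $P$ is uniform on its support, then $\sigma^2(f)=\sum_eg(e)_+^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) and the bound $\sigma(f)\le|g|$ follow from \eqref{eq:S}, Theorem~\ref{thm:sharp}(i) and $\cI(z)\ge|z|^2/2$. Let $m:=\max\{\langle g,z\rangle:\cI(z)\le1\}$. By homogeneity, $\sigma^2(f)=2\sup_{r\ge0}(rm-r^2)=m^2/2$ and $\max_{\mathcal K}\langle g,\cdot\rangle=m/\sqrt\lambda$. This proves (ii). If $m=0$, then $g\perp\cH$, so $g$ is constant on each row, and \eqref{eq:g} forces $g=0$. The last formula is Lemma~\ref{lem:cost}(iii), applied to each row.
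\end{proof}

The fluctuations need not be symmetric. Let $P$ be simple random walk on the star with $n$ leaves, and let $f$ be the indicator of one edge out of the hub. Then $g$ equals $\mathbf e_1-n^{-1}\mathbf 1$ on the hub row and vanishes elsewhere. Applying the corollary to $\pm f$ shows that $S_t/\sqrt{(2/\lambda)\log t}$ has upper limit $1-1/n$ and lower limit $-\sqrt{n-1}/n$.

\section{Improving the Rate by Weighting the Trajectory}\label{sec:taper}

Since $N_t$ is an integer vector, $N_t-t\phi$ is congruent to $-t\phi$ modulo $\Z^E$. To control this rotation, we call $P$ \emph{Diophantine} if there are $c,\nu>0$ such that
\begin{equation}\label{eq:D}
\dist(\langle k,\phi\rangle,\Z)\ge c|k|^{-\nu}
\qquad\text{for every }k\in\Z^E\text{ with }\langle k,\phi\rangle\notin\Z.
\end{equation}
Exact resonances are allowed. Appendix~\ref{apx:D} checks \eqref{eq:D} for every kernel with algebraic entries and for Lebesgue-almost every kernel with a given support.

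\begin{theorem}[Weighted average]\label{thm:taper}
Let $P$ be irreducible, let $\lambda>0$, and put $\err_t:=\widehat\phi_t(f)-\phi(f)$.
\begin{enumerate}
\item[\textnormal{(i)}] We have $t\,\err_t\to0$ almost surely and in $L^q$ for every $q<\infty$.
\item[\textnormal{(ii)}] If $P$ is Diophantine, then $\|\err_t\|_q=O(t^{-3/2})$ for every $q<\infty$, and
\[
\err_t=O\bigl(t^{-3/2}\sqrt{\log\log t}\bigr)\qquad\text{almost surely}.
\]
Moreover, $t^{3/2}\err_t$ converges in law to a centered Gaussian, whose variance is positive if $f$ is nondegenerate.
\item[\textnormal{(iii)}] Let $P$ be aperiodic and $f$ nondegenerate. If $a_{t,s}$ are deterministic real weights with $\sum_{s<t}a_{t,s}=1$ and $\max_s|a_{t,s}|\to0$, then
\[
\liminf_{t\to\infty}\ t^3\Var\Bigl(\sum_{s<t}a_{t,s}f_s\Bigr)>0.
\]
\end{enumerate}
\end{theorem}

\subsection{Loss of memory}

Call two states $(x,z)$ and $(x',z')$ \emph{compatible} if there is $n\in\Z^E$ with
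\begin{equation}\label{eq:compatible}
\Sigma n=0,\qquad\partial n=\mathbf e_x-\mathbf e_{x'},\qquad An=z'-z.
\end{equation}
Two states reached from a common state in the same number of steps are compatible: take for $n$ the difference of the edge counts.

\begin{lemma}[Coupling of two walks]\label{lem:walkcoupling}
Walks started from compatible states $(x,z)$ and $(x',z')$ can be coupled so that, with $R:=1+|z|+|z'|$,
\[
\Pbb(W_t\ne W'_t)\le Ce^{CR^2-ct}\qquad\text{for all }t\ge0.
\]
\end{lemma}

\begin{proof}
Let $n$ satisfy \eqref{eq:compatible}, and let $\ell_i\in\Z$ be its row sums. By \eqref{eq:linear}, $m_0:=\max_i|\ell_i|\le CR$. Independently for each $i$, run the urn $Z^{(i)}$ for $m_0+\ell_i$ draws and the urn $Z'^{(i)}$ for $m_0$ draws. The resulting states have norm at most $CR$. They differ by an integer vector, because
\begin{equation}\label{eq:shift}
z'_i-z_i+\ell_iP_i=n(i,\cdot).
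\end{equation}
Continue with the coupling of Lemma~\ref{lem:urncoupling}. We obtain times $\tau_i\ge m_0$ with
\[
Z^{(i)}_{m+\ell_i}=Z'^{(i)}_m\quad\text{for all }m\ge\tau_i,
\qquad\Pbb(\tau_i\ge m)\le Ce^{CR^2-cm}.
\]

Suppose that $L'_t(i)>\tau_i$ for all $i$. By \eqref{eq:shift}, the first $L'_t(i)+\ell_i$ letters of $Z^{(i)}$ have counts $N'_t(i,\cdot)+n(i,\cdot)$. The last of these letters is the last letter that the primed walk used at $i$. By Lemma~\ref{lem:lastexit}, these last letters, for $i\ne X'_t$, form a tree directed towards $X'_t$. Also, $\partial(N'_t+n)=\mathbf e_x-\mathbf e_{X'_t}$ and $\Sigma(N'_t+n)=t$. The converse direction of Lemma~\ref{lem:lastexit} now gives $(N_t,X_t)=(N'_t+n,X'_t)$. Hence $W_t=W'_t$.

So $W_t\ne W'_t$ requires $\tau_i\ge\pi_it/2$ or $L'_t(i)<\pi_it/2$ for some $i$. The first event has been bounded. On the second, \eqref{eq:linear} gives $t\le C(|\epsilon'_t|+R)$, so $|Z'^{(j)}_m|^2\ge ct^2-CR^2$ for some $j\in V$ and $m\le t$. By Lemma~\ref{lem:drift} and a union bound, this has probability at most $C(t+1)e^{CR^2-ct^2}$.
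\end{proof}

Let $\sT$ be the transition operator of $(W_t)$. Call $\psi:V\times\cH\to\R$ \emph{tame} if it is continuous and grows at most polynomially. Since $\epsilon_t$ has bounded increments, the lemma gives, for tame $\psi$ and compatible states $\zeta,\zeta'$,
\begin{equation}\label{eq:forget}
|\sT^k\psi(\zeta)-\sT^k\psi(\zeta')|\le C(R+k)^C\min\{1,e^{CR^2-ck}\}.
\end{equation}
The right side has sum over $k$ at most $CR^C$. Since $\min\{1,x\}\le x^\alpha$ for $0<\alpha\le1$, it is also at most $C_\eta e^{\eta R^2-c_\eta k}$ for every $\eta>0$.

\subsection{Fluctuations and bias of time averages}

The first of these two bounds controls the fluctuations of $\sum_s\psi(W_s)$. Write $(\mathcal F_t)$ for the filtration of the walk.

\begin{lemma}[Martingale approximation]\label{lem:martingale}
For tame $\psi$, there is a martingale $M_t=\sum_{r=1}^tD_r$ such that
\[
\sum_{s=0}^t\bigl(\psi(W_s)-\Ebb\psi(W_s)\bigr)=M_t-\Gamma_t,\qquad
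|D_r|\le C(1+|\epsilon_{r-1}|)^C,\qquad|\Gamma_t|\le C(1+|\epsilon_t|)^C.
\]
Moreover, $\Ebb[D_r^2\mid\mathcal F_{r-1}]=v(W_{r-1})$ for a tame function $v$. The sum on the left is $O(\sqrt t)$ in every $L^q$, $q<\infty$, and $o(t)$ almost surely.
\end{lemma}

\begin{proof}
Define
\[
D_r:=\sum_{k\ge0}\bigl(\sT^k\psi(W_r)-\sT^{k+1}\psi(W_{r-1})\bigr),\qquad
\Gamma_t:=\sum_{k\ge1}\bigl(\sT^k\psi(W_t)-\Ebb\psi(W_{t+k})\bigr).
\]
The quantity $\sT^{k+1}\psi(W_{r-1})$ is an average of $\sT^k\psi$ over the successors of $W_{r-1}$, all of which are compatible with $W_r$. Likewise, $\Ebb\psi(W_{t+k})$ is the mean of $\sT^k\psi$ at an independent copy of $W_t$. That copy is compatible with $W_t$, and its moments are bounded uniformly in $t$ by Theorem~\ref{thm:sharp}(i). So \eqref{eq:forget} gives absolute convergence and both bounds.

Each term of $D_r$ has conditional mean zero. For each fixed edge $(X_{r-1},X_r)$, the series converges locally uniformly in $\epsilon_{r-1}$, so $v$ is continuous, and hence tame. The decomposition follows from $\Gamma_0=0$ and $D_r=\psi(W_r)-\Ebb\psi(W_r)+\Gamma_r-\Gamma_{r-1}$.

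For $q\ge2$, the inequalities of Burkholder and Minkowski give $\|M_t\|_q^2\le C\sum_{r\le t}\|D_r\|_q^2\le Ct$. Also, $\|\Gamma_t\|_q\le C$. The almost-sure statement follows from the case $q=4$ and Borel--Cantelli.
\end{proof}

For the means $\Ebb\psi(W_s)$, we use the second bound to approximate them by a function evaluated along a rotation.

\begin{lemma}[Averaging the mean]\label{lem:mean}
For tame $\psi$, the limit $\mu(\psi):=\lim_tt^{-1}\sum_{s<t}\Ebb\psi(W_s)$ exists. If $P$ is Diophantine and $\psi(x,z)$ is affine in $z$, then
\[
\sum_{s<t}\Ebb\psi(W_s)=t\mu(\psi)+O\bigl((\log t)^C\bigr).
\]
\end{lemma}

\begin{proof}
The lattice $\Lambda:=\{n\in\Z^E:\partial n=0,\ \Sigma n=0\}$ is the kernel of an integer matrix. It therefore spans the corresponding real kernel and is a direct summand of $\Z^E$. Let $d_*$ be its rank, and choose integer matrices $\sB,\sB'$ with $\Lambda=\sB\Z^{d_*}$ and $\sB'\sB=\mathrm{Id}$. Let $n_0$ be the edge counts of a closed walk at $x_0$, of length $a\ge1$. Then
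\begin{equation}\label{eq:omega}
a\phi=n_0+\sB\omega,\qquad\text{where }\omega:=\sB'(a\phi-n_0).
\end{equation}

Let $m\ge0$ and $u\in\Z^{d_*}-m\omega$. Then $n:=ma\phi+\sB u$ is an integer vector with $\partial n=0$, $\Sigma n=ma$ and $An=A\sB u$. The vector $n-N_{ma}$ shows that $W_{ma}$ is always compatible with $(x_0,A\sB u)$.

Choose a smooth, compactly supported $\chi\ge0$ on $\R^{d_*}$ whose integer translates sum to one. Define continuous functions on $\R^{d_*}/\Z^{d_*}$ by
\[
F_k(\vartheta):=\sum_{u\in\Z^{d_*}-\vartheta}\chi(u)\,\sT^k\psi(x_0,A\sB u).
\]
Use the Markov property at time $ma$, and bound \eqref{eq:forget} by $C_\eta e^{\eta R^2-c_\eta k}$, with $\eta$ small enough for Theorem~\ref{thm:sharp}(i) to apply. This gives
\[
|\Ebb\psi(W_{ma+k})-F_k(m\omega)|\le Ce^{-ck}\qquad\text{for all }m,k\ge0.
\]
Put $G_k:=F_k+\dots+F_{k+a-1}$. Since $\Ebb\psi(W_s)$ is bounded, we get, uniformly in $t$ and $k$,
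\begin{equation}\label{eq:rotation}
\sum_{s<t}\Ebb\psi(W_s)=\sum_{m<\lfloor t/a\rfloor}G_k(m\omega)+O(1+k+te^{-ck}).
\end{equation}
Ces\`aro averages along a rotation converge for every character, and hence for every continuous function. Call the limit for $G_k$ $a\mu_k$. By \eqref{eq:rotation}, the upper and lower limits of $t^{-1}\sum_{s<t}\Ebb\psi(W_s)$ are both within $Ce^{-ck}$ of $\mu_k$. Thus $\mu(\psi)$ exists, and $|\mu(\psi)-\mu_k|\le Ce^{-ck}$.

Now let $\psi$ be affine in $z$. Write $\sT^k\psi(x_0,z)$ as a sum over paths of length $k$, each contributing its probability times the final value of $\psi$. The set of paths does not depend on $z$. Every derivative of positive order of $\log Q_j$ is bounded. So a derivative of order $r$ in $z$ of a path probability is at most $C_r(1+k)^r$ times that probability. For bounded $z$, the final value of $\psi$ is $O(1+k)$ and has bounded derivatives. It follows that
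\[
\|G_k\|_{C^r}\le C_r(1+k)^{r+1},\qquad
|\widehat G_k(\xi)|\le C_r(1+k)^{r+1}|\xi|^{-r}\quad(0\ne\xi\in\Z^{d_*}).
\]

By \eqref{eq:omega}, $\langle\xi,\omega\rangle\equiv\langle a\sB'^{\top}\xi,\phi\rangle$ modulo $1$. If $P$ is Diophantine, $\langle\xi,\omega\rangle$ is therefore either an integer or at distance at least $c|\xi|^{-\nu}$ from $\Z$. The Fourier coefficients of the first kind sum to $a\mu_k$. For those of the second kind, $|\sum_{m<M}e^{2\pi\mathrm im\langle\xi,\omega\rangle}|\le C|\xi|^\nu$. Taking $r>\nu+d_*$ gives, uniformly in $M$,
\[
\sum_{m<M}G_k(m\omega)=Ma\mu_k+O\bigl((1+k)^{r+1}\bigr).
\]
Insert this in \eqref{eq:rotation}, with $k$ of order $\log t$ and large enough that $te^{-ck}\le1$.
\end{proof}

\subsection{A variance lower bound}

Traversing two loops in either order leads to the same state of $(W_t)$. The order is thus a source of randomness that the walk never corrects, and it affects every weighted average.

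\begin{lemma}[Exchanging two loops]\label{lem:swap}
Let $f$ be nondegenerate and let $\mathfrak p$ be the period of $P$. There are integers $K,s_0$ and reals $\delta_0,\dots,\delta_{K-1}$, with $\sum_r\delta_r=0$ and $\Delta:=\sum_rr\delta_r\ne0$, such that every finitely supported real sequence $(a_s)$ satisfies
\[
\Var\Bigl(\sum_sa_sf_s\Bigr)\ge c\sum_{s\ge s_0,\ \mathfrak p\mid s}u_s^2,
\qquad u_s:=\sum_{r=0}^{K-1}\delta_ra_{s+r}.
\]
\end{lemma}

\begin{proof}
Suppose that $f$ had the same average $m$ on all closed walks at $x_0$. Closing up the trajectory with at most $|V|$ steps would give $S_t=(m-\phi(f))t+O(1)$, contrary to Corollary~\ref{cor:plain}. So there are closed walks $\alpha,\beta$ at $x_0$, with lengths $k_\alpha,k_\beta$ and $f$-sums $F_\alpha,F_\beta$, such that $k_\alpha F_\beta\ne k_\beta F_\alpha$. Let $K:=k_\alpha+k_\beta$, and number edges from zero. Let $\delta_r$ be the value of $f$ on edge $r$ of $\alpha\beta$ minus its value on edge $r$ of $\beta\alpha$. Then $\sum_r\delta_r=0$ and $\Delta=k_\alpha F_\beta-k_\beta F_\alpha\ne0$.

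Choose a multiple $s_0$ of $\mathfrak p$ such that every vertex in the cyclic class of $x_0$ has a path of length $s_0$ to $x_0$. By Theorem~\ref{thm:sharp}(i), $\epsilon_{s-s_0}$ lies in a fixed bounded set with probability at least $1/2$. From a bounded set of states, each path of bounded length has probability bounded below. Hence there is $R$ such that, for $s\ge s_0$ with $\mathfrak p\mid s$, the event
\[
\Omega_s:=\{X_s=x_0,\ |\epsilon_s|\le R,\ W_{s+K}\text{ is the state reached from }W_s\text{ along }\alpha\beta\}
\]
has probability at least $c$.

Fix a residue class modulo $K$, and condition on $W_s$ for all $s$ in that class, up to a time beyond the support of $(a_s)$. By the Markov property, the path segments between these times are conditionally independent, so their conditional variances add. On $\Omega_s$, the segment starting at $s$ equals each of $\alpha\beta$ and $\beta\alpha$ with conditional probability at least $c$. The two weighted sums differ by $u_s$, so this segment has conditional variance at least $cu_s^2$. The variance is at least the expected conditional variance. This proves the bound with the sum restricted to one residue class, and averaging over the $K$ classes completes the proof.
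\end{proof}

For aperiodic $P$, the choice $a_s=\mathbf 1\{s<t\}$ gives $\liminf_t\Var(S_t)>0$, since some partial sum of $(\delta_r)$ is nonzero. The root mean square error of the plain average then has exact order $1/t$.

\subsection{Error of the weighted estimator}

We now combine the three preceding lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:taper}]
By \eqref{eq:S}, $S_s=\psi(W_s)$ for a function $\psi$ that is affine in $z$. Put $\Xi_t:=\sum_{s=0}^t(S_s-\mu(\psi))$. The formula for $w_{t,s}$ vanishes at $s=-1$ and $s=t$, and $\sum_{s=0}^t(2s-t)=0$. Summing by parts twice therefore gives
\begin{equation}\label{eq:parts}
\err_t=\frac{6}{t(t+1)(t+2)}\sum_{s=0}^t(2s-t)S_s
=\frac{6}{t(t+1)(t+2)}\Bigl(t\,\Xi_t-2\sum_{s<t}\Xi_s\Bigr).
\end{equation}
Lemmas~\ref{lem:martingale} and~\ref{lem:mean} show that every tame $\varphi$ satisfies
\begin{equation}\label{eq:lln}
\frac1t\sum_{s<t}\varphi(W_s)\to\mu(\varphi)\qquad\text{almost surely and in }L^q.
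\end{equation}
In particular $\Xi_t=o(t)$ in both senses, and (i) follows from \eqref{eq:parts}.

For (ii), the same lemmas give
\begin{equation}\label{eq:Xi}
\Xi_t=M_t+O\bigl((\log t)^C\bigr)\qquad\text{almost surely and in }L^q,
\end{equation}
where Theorem~\ref{thm:sharp} bounds $\Gamma_t$. Thus $\|\Xi_t\|_q=O(\sqrt t)$, and \eqref{eq:parts} gives the $L^q$ bound.

Let $b_r:=C(1+|\epsilon_{r-1}|)^C$ be the predictable bound on $|D_r|$. By \eqref{eq:lln}, $\sum_{r\le t}b_r^2=O(t)$ almost surely. By Hoeffding's lemma, $\exp(\alpha M_t-\frac12\alpha^2\sum_{r\le t}b_r^2)$ is a supermartingale for each real $\alpha$. It ever exceeds $n^2$ with probability at most $n^{-2}$. Take $\alpha=\pm\alpha_n$, where $\alpha_n:=(2^{-n}\log n)^{1/2}$. Borel--Cantelli shows that almost surely, for large $n$,
\[
\max_{t\le2^n}|M_t|\le\frac{\alpha_n}2\sum_{r\le2^n}b_r^2+\frac{2\log n}{\alpha_n}=O\bigl(\sqrt{2^n\log n}\bigr).
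\]
So $\Xi_t=O(\sqrt{t\log\log t})$, and \eqref{eq:parts} gives the almost-sure bound.

For the limit law, \eqref{eq:parts} and \eqref{eq:Xi} give
\[
t^{3/2}\err_t=6t^{-3/2}\sum_{r=1}^t(2r-t)D_r+o_{\Pbb}(1).
\]
By \eqref{eq:lln} and partial summation, the conditional variances of the terms on the right sum to
\[
36\,t^{-3}\sum_{r=1}^t(2r-t)^2v(W_{r-1})\longrightarrow12\,\mu(v)\qquad\text{almost surely}.
\]
Their fourth moments sum to $O(1/t)$, which gives the Lindeberg condition. These are the two hypotheses of the martingale central limit theorem \cite[Corollary 3.1]{HH}, so the limit is $\mathcal N(0,12\mu(v))$.

If $f$ is nondegenerate, apply Lemma~\ref{lem:swap} to the weights $w_{t,s}$, extended by zero. For $s\le t/4$ and large $t$,
\[
u_s=\frac{6\,(\Delta(t-2s)+O(1))}{t(t+1)(t+2)},
\]
so $\Var(\err_t)\ge ct^{-3}$. Since $t^{3/2}\err_t$ is bounded in $L^4$, its variance converges to that of the limit, which is therefore positive.

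For (iii), apply Lemma~\ref{lem:swap} with $\mathfrak p=1$ to the weights $a_{t,s}$, extended by zero. Then $u_s=0$ for $s\ge t$, and
\[
\sum_{s\ge s_0}(s-s_0)u_s=\sum_{m<t}a_{t,m}\sum_r\delta_r(m-r-s_0)_+.
\]
The inner sum equals $-\Delta$ for $m\ge s_0+K$. The right side is thus $-\Delta+O(\max_m|a_{t,m}|)$, which tends to $-\Delta\ne0$. By Cauchy--Schwarz, $t^3\sum_{s\ge s_0}u_s^2\ge\Delta^2/2$ for large $t$, as required.
\end{proof}

\section{Conclusion}

For the TSAW of \cite{DA}, the plain average has error $O(1/t)$ at a fixed time, while its largest excursions have size $\sqrt{\log t}/t$, with a constant determined by the cost $\cI$. Most of this error comes from the two ends of the trajectory. Parabolic weights remove that part and, for Diophantine kernels, reach the rate $t^{-3/2}$, which is optimal in the sense of Theorem~\ref{thm:taper}(iii). Two questions remain. For the null set of kernels that violate \eqref{eq:D}, we have proved only the rate $o(1/t)$. Also, apart from $\sigma(f)$, we have not tracked how the constants depend on the graph or on $\lambda$.

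\appendix

\section{Proof of Lemma~\ref{lem:urncoupling}}\label{apx:coupling}

\begin{proof}
Run the urns independently until they meet, and together afterwards. Their difference stays in $\Z^d$. Take $U$ and $B$ from Lemma~\ref{lem:drift} with $\theta=1/2$, and put $\bar U(z,z'):=U(z)+U(z')$. The set $\mathcal C:=\{\bar U\le16B\}$ is bounded.

Let $v:=z-z'$. Suppose the first urn draws each letter $j$ exactly $(v_j)_-$ times and the second draws it $(v_j)_+$ times. Then they make the same number of draws and reach the same state. So there are $r_0\ge1$ and $\eta\in(0,1)$ such that, from $\mathcal C$, the urns meet within $r_0$ steps with probability at least $\eta$.

Let $\mathsf G$ be the $r_0$-step kernel of the pair, killed when the urns meet. Then $\mathsf G\bar U\le\frac12\bar U+4B$ everywhere, and $\mathsf G1\le1-\eta$ on $\mathcal C$. Put $\Psi:=1+\eta\bar U/(8B)$. On $\mathcal C$,
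\[
\mathsf G\Psi\le1-\tfrac\eta2+\tfrac12(\Psi-1)\le(1-\tfrac\eta2)\Psi.
\]
Off $\mathcal C$ we have $\mathsf G\bar U\le\frac34\bar U$ and $\Psi-1\ge2\eta$, so
\[
\mathsf G\Psi\le1+\tfrac34(\Psi-1)\le\frac{1+3\eta/2}{1+2\eta}\,\Psi.
\]
Hence $\Pbb(\tau>kr_0)\le\mathsf G^k\Psi(z,z')\le e^{-ck}\Psi(z,z')$. Since $U(z)\le e^{C|z|^2}$, the lemma follows.
\end{proof}

\section{Kernels satisfying the arithmetic condition}\label{apx:D}

Suppose that $P$ has algebraic entries. Then the entries of $\phi$ lie in a number field, of degree $N$ say. Choose an integer $b\ge1$ such that every $b\phi(e)$ is an algebraic integer. Let $\langle k,\phi\rangle\notin\Z$, and let $m$ be the nearest integer. The $N$ conjugates of $b(\langle k,\phi\rangle-m)$ are all $O(|k|)$, and their product is a nonzero integer. Therefore $|\langle k,\phi\rangle-m|\ge c|k|^{-(N-1)}$, which gives \eqref{eq:D}.

Now fix the support $E$. The map $P\mapsto\phi$ is a diffeomorphism onto $\{\phi>0:\partial\phi=0,\ \Sigma\phi=1\}$, whose inverse is row normalization. By \eqref{eq:omega}, $\omega$ is an affine coordinate on this set. By Borel--Cantelli, for almost every $\omega$ there is $c>0$ such that $\dist(\langle\xi,\omega\rangle,\Z)\ge c|\xi|^{-d_*-1}$ for all nonzero integer vectors $\xi$. Given $k\in\Z^E$, put $\xi:=\sB^\top k$, so that $a\langle k,\phi\rangle\equiv\langle\xi,\omega\rangle$ modulo $1$. If $\xi=0$, then $\langle k,\phi\rangle\in a^{-1}\Z$. Otherwise,
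\[
\dist(\langle k,\phi\rangle,\Z)\ge a^{-1}\dist(\langle\xi,\omega\rangle,\Z)\ge c|k|^{-d_*-1}.
\]
In both cases \eqref{eq:D} holds.

\end{document}
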